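# SUPERLINEAR CONVERGENCE OF THE CONIC MODEL METHOD AND THE NUMBER OF INTERPOLATED VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rate of convergence of a conic model method in $\mathbb R^n$ is studied. The horizon vector is fitted to the last $p$ function values, with no test of linear independence. Suppose that exact Hessians are used, that the model matrices are bounded and uniformly positive definite, and that the iterates tend to a nondegenerate minimizer near which the Hessian is Lipschitz. We prove that R-superlinear convergence is guaranteed if and only if $p\le2$ or $p\ge 2n-3$. Hence the choice $p=n$ is safe exactly when $n\le3$. Sufficiency is also proved for damped BFGS matrices. For $3\le p\le 2n-4$, if the upper bound on the model matrices is dropped, the method can converge to a nonstationary point of a smooth strongly convex function.

## §1. Introduction

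We study the problem

$$
\text{(UP)}\qquad \text{Minimize}\quad f(x),\quad x\in\mathbb R^n,
$$

and, at the end of the paper, the same problem with linear equality constraints.

Davidon [4] introduced conic models, which contain one more vector than quadratic models, the horizon vector. Sun [13] based a method for constrained problems on them. Following Schnabel [11], he fits the horizon to the function values at the last $n$ iterates by a generalized inverse. His global convergence theorem assumes that the model matrices are bounded and uniformly positive definite, and it gives no rate. With exact Hessians, the model uses all the information of Newton's method and $n$ further values. It is therefore natural to ask whether the method must converge superlinearly, and whether $n$ is the right number of values.

The rate theorems known to us do not decide this. Sorensen [12] proved superlinear convergence for a horizon updated from two consecutive iterates. Conic trust-region methods [5, 14] keep the size of the horizon under control. In Sun's method the horizon can become unbounded when the past steps are nearly dependent. The classical theory of multipoint secant methods excludes this situation by assuming that the points are in general position [8].

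In this paper we make no such assumption, and we let the number $p$ of past values be arbitrary. Consider iterates that satisfy Sun's assumption and tend to a nondegenerate minimizer with Lipschitz Hessian. If $p\le2$ or $p\ge2n-3$, they converge with R-order greater than one for exact Hessians, and R-superlinearly for damped BFGS matrices. If $3\le p\le2n-4$, we construct strongly convex $C^\infty$ functions on which the method, with exact Hessians and unit steps, converges linearly with any prescribed factor. In particular, Sun's choice $p=n$ can lose superlinear convergence in every dimension $n\ge4$.

Some of the ideas have precedents. Our count of steps in pairs resembles Gay's proof [6] that Broyden's method solves a linear system in $2n$ steps. Scheinberg and Toint [10] showed, in derivative-free optimization, that poor steps can repair an interpolation set. Prescribing the iterates before the function is the approach of the counterexamples of Dai [3] and Mascarenhas [7].

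Section 2 describes the model and its horizon, and Section 3 states the algorithm. Superlinear convergence is proved in Section 4. Section 5 gives the examples and the resulting classification.

Subscripts denote iterations, norms are Euclidean, and $S^+$ is the Moore–Penrose inverse of $S$. The letters $c$ and $C$ in estimates denote positive constants independent of the iteration.

## §2 Construction of the Horizon Vector

Let $g=\nabla f(x)$, let $B$ be the Hessian or an approximation of it, and let $b\in\mathbb R^n$. Put $W=B+bg^T+gb^T$. For (UP) the subproblem of [13] is

$$
\text{(CCP)}\qquad \text{Minimize}\quad c(x+d)=f(x)+\frac{g^Td}{1+b^Td}+\frac12\frac{d^TWd}{(1+b^Td)^2},\qquad 1+b^Td>0 .
$$

The model $c$ has gradient $g$ and Hessian $B$ at $x$. Write $\ell(z)=1+b^T(z-x)$.

**Lemma 2.1.** (a) *Let $W$ be positive definite, $w=-W^{-1}g$ and $\beta=b^Tw$. Then* CCP *has a stationary point if and only if $\beta<1$. This point is the unique minimizer $d=w/(1-\beta)$. Moreover,*

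$$
w^TBw=(1+2\beta)(-g^Tw). \tag{2.1}
$$

(b) *Let $y=x+d$ and $\ell(y)>0$. The conic functions with base point $x$ and horizon $b$ that are stationary at $y$ are exactly the functions*

$$
c(z)=\mu+\frac{(z-y)^TA(z-y)}{2\ell(z)^2},\qquad \mu\in\mathbb R,\quad A=A^T, \tag{2.2}
$$

*and their matrices are $W=(I+bd^T)A(I+db^T)$.*

*Proof.* The map $z\mapsto w(z)=(z-x)/\ell(z)$ is a diffeomorphism from $\{\ell>0\}$ onto $\{w: b^Tw<1\}$. It turns $c$ into $f(x)+g^Tw+\frac12w^TWw$. This gives (a), where (2.1) is the identity $w^TWw=-g^Tw$. Part (b) follows from

$$
(z-y)/\ell(z)=(I+db^T)(w(z)-w(y)),\qquad \det(I+db^T)=\ell(y)\neq0. \qquad\square
$$

For a past iterate $x+s$, put

$$
a=\tfrac12s^TBs,\qquad a_1=g^Ts,\qquad a_2=f(x+s)-f(x),\qquad \gamma=1+b^Ts .
$$

In a descent method $a_2>0$. The condition $c(x+s)=f(x+s)$ reads

$$
a_2\gamma^2-2a_1\gamma+a_1-a=0. \tag{2.3}
$$

The rule of [13] selects the root with $a_2\gamma-a_1\ge0$. Thus it asks that $b^Ts=q$, where

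$$
q=\frac{a_1+\sqrt{a_1^2+a_2(a-a_1)}}{a_2}-1. \tag{2.4}
$$

At iteration $k\ge1$, let $S_k$ have the rows $(x_{k-t}-x_k)^T$, $1\le t\le\min\{k,p\}$, and let $q_k$ be the vector of the corresponding numbers (2.4). The horizon is

$$
b_0=0,\qquad b_k=S_k^+q_k. \tag{2.5}
$$

**Remark 2.2.** For $p=n$ this is (3.4)–(3.8) of [13], where $S_k$ and $q_k$ both have the opposite sign. If the equations $S_kb=q_k$ are inconsistent, (2.5) is a least squares fit.

## §3 Algorithm

**Algorithm 3.1.** Choose $x_0$, an integer $p\ge1$, $r\in(0,1)$ and $c_0\in(0,\frac12)$. Set $k=0$.

Step 1. Compute $g_k=\nabla f(x_k)$, and stop if $g_k=0$.

Step 2. Form $B_k$, the horizon (2.5), and $W_k=B_k+b_kg_k^T+g_kb_k^T$.

Step 3. Find the solution $d_k$ of CCP.

Step 4. Let $\lambda_k$ be the first of $1,r,r^2,\dots$ with

$$
f(x_k+\lambda_kd_k)\le f(x_k)+c_0\lambda_kg_k^Td_k. \tag{3.1}
$$

Step 5. Set $s_k=\lambda_kd_k$ and $x_{k+1}=x_k+s_k$. Increase $k$ and return to Step 1.

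A *run* is an infinite sequence of iterations in which $q_k$ is real, $W_k$ is positive definite and CCP is solvable. A run is *regular* if

$$
\alpha_1I\preceq W_k\preceq\alpha_2I\quad\text{for all }k \tag{3.2}
$$

with constants $\alpha_1,\alpha_2>0$. This is condition (a) of Theorem 4.4 in [13].

**Remark 3.2.** (a) Two choices of $B_k$ appear in [13]. The first is the exact Hessian $\nabla^2f(x_k)$. The second is the damped BFGS update from a positive definite $B_0$:

$$
B_{k+1}=B_k+\frac{\delta_k\delta_k^T}{s_k^T\delta_k}-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k},\qquad
\delta_k=\eta_k(g_{k+1}-g_k)+(1-\eta_k)B_ks_k. \tag{3.3}
$$

We require $\eta_k\in(0,1]$, $s_k^T\delta_k>0$ and $\liminf\eta_k>0$. Near a nondegenerate minimizer this covers Powell's choice [9], for which $\eta_k\ge0.8$ whenever $s_k^T(g_{k+1}-g_k)\ge0$.

(b) The results of Section 4 remain valid if $b_k$ is reset to zero at arbitrary iterations. With exact Hessians and $\alpha_1I\preceq\nabla^2f\preceq\alpha_2I$, such resets can always keep the iteration well defined and enforce (3.2). No resets occur in Section 5.

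## §4 Superlinear Convergence

In this section we assume the following.

(H) *The Hessian of $f$ is Lipschitz near $x^*$, $\nabla f(x^*)=0$, and $\nabla^2f(x^*)$ is positive definite.*

We consider a regular run converging to $x^*$, with either choice of $B_k$.

Let $m(S)=\min_{\|z\|=1}\|S^Tz\|$, which is positive exactly when the rows of $S$ are independent. We use only two properties of (2.5):

$$
\|S_kb_k\|\le\|q_k\|,\qquad m(S_k)\|b_k\|\le C\|q_k\|. \tag{4.1}
$$

They hold also for $b_k=0$. They survive an affine change of variables, as do (3.2) and the other steps of the algorithm. Hence we may take $x^*=0$ and $\nabla^2f(0)=I$. Put

$$
e_k=\|x_k\|,\qquad w_k=-W_k^{-1}g_k,\qquad \beta_k=b_k^Tw_k.
$$

All estimates below are for sufficiently large indices.

**Lemma 4.1.** *We have $s_k=\nu_kw_k$ with $c\le\nu_k\le C$, and $\sum e_k<\infty$. For $i<k$,*

$$
e_k\le2e_i,\qquad f(x_i)-f(x_k)\ge ce_i^2,\qquad ce_i\le\|x_i-x_k\|\le3e_i. \tag{4.2}
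$$

*Proof.* The values $f(x_k)$ decrease, and $f(x)-f(0)=(\frac12+o(1))\|x\|^2$. Hence $e_k\le2e_i$ and $\|x_i-x_k\|\le3e_i$. By (3.2), $ce_k\le\|w_k\|\le Ce_k$, so $\nu_k\le C$.

Since $B_k$ is positive definite, (2.1) gives $\beta_k>-\frac12$. The first multiple of $w_k$ tried in Step 4 is therefore $1/(1-\beta_k)>\frac23$. Since $-g_k^Tw_k\ge\alpha_1\|w_k\|^2$, Taylor's theorem gives a constant $\bar\nu>0$ such that every step $\nu w_k$ with $0<\nu\le\bar\nu$ is acceptable. Thus $\nu_k\ge\min\{\frac23,r\bar\nu\}$.

Now (3.1) yields $f(x_i)-f(x_{i+1})\ge ce_i^2$. So $f(x_k)-f(0)$ decreases geometrically and $\sum e_k<\infty$. Finally, $ce_i^2\le f(x_i)-f(x_k)\le Ce_i\|x_i-x_k\|$. $\square$

Define

$$
\varepsilon_k=e_{k-p}+\max_{k-p\le j\le k}\frac{\|(B_k-I)s_j\|}{\|s_j\|}.
$$

**Lemma 4.2.** *The matrices $B_k$ are bounded and $\varepsilon_k\to0$. For exact Hessians, $\varepsilon_k=O(e_{k-p})$.*

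*Proof.* For exact Hessians this follows from (H) and (4.2). For (3.3) we use the function $\psi(B)=\operatorname{tr}B-\ln\det B>0$ of Byrd and Nocedal [2]. Put $u=s_k/\|s_k\|$ and

$$
\pi(z)=\frac{\|z\|^2}{u^Tz}-\ln(u^Tz).
$$

This function is convex on $u^Tz>0$, and the update gives

$$
\psi(B_{k+1})-\psi(B_k)=\pi(\delta_k/\|s_k\|)-\pi(B_ku).
$$

Since $(g_{k+1}-g_k)/\|s_k\|=u+O(e_k)$ and $\pi(u)=1$, convexity gives

$$
\psi(B_{k+1})\le\psi(B_k)+Ce_k-\eta_k\big(\pi(B_ku)-1\big).
$$

With $t=u^TB_ku$ we have

$$
\pi(B_ku)-1=\|B_ku-tu\|^2/t+(t-1-\ln t)\ge0 .
$$

By Lemma 4.1, $\psi(B_k)$ is bounded and the last expression tends to zero. Hence $B_k$ is bounded and $B_ku-u\to0$. Then $\delta_k/\|s_k\|-u\to0$, so $B_{k+1}-B_k\to0$. As $p$ is fixed, $\varepsilon_k\to0$. $\square$

The next lemma describes one step without assuming that $b_k$ is bounded.

**Lemma 4.3.** *We have $\|q_k\|=O(\varepsilon_k)$ and $e_k\|b_k\|\le C$. There are bounded scalars $\xi_k,\zeta_k$ such that*

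$$
x_{k+1}=\xi_k(b_k^Ts_k)\,x_k+\zeta_ke_k^2\,b_k+O(\varepsilon_ke_k). \tag{4.3}
$$

*Proof.* Let $s=x_i-x_k=-\sum_{j=i}^{k-1}s_j$, where $k-p\le i<k$. By (4.2), $\sum_j\|s_j\|\le C\|s\|$, so $(B_k-I)s=O(\varepsilon_k\|s\|)$. Therefore

$$
a=\big(\tfrac12+O(\varepsilon_k)\big)\|s\|^2,\qquad E:=a_2-a_1-a=O(\varepsilon_k\|s\|^2).
$$

Also $|a_1|\le C\|s\|^2$ and $a_2\ge c\|s\|^2$, again by (4.2). Formula (2.4) becomes

$$
q=\frac{\sqrt{a^2+E(a-a_1)}-a-E}{a_2}=O(\varepsilon_k).
$$

Next, $\|b_k\|\|g_k\|\le\|b_kg_k^T+g_kb_k^T\|=\|W_k-B_k\|\le C$. Thus $e_k\|b_k\|$ and $\beta_k$ are bounded.

The equation $W_kw_k=-g_k$ can be written

$$
B_kw_k=-(1+\beta_k)g_k-(g_k^Tw_k)b_k .
$$

Multiply by $\nu_k$, and use $B_ks_k=s_k+O(\varepsilon_ke_k)$ and $g_k=x_k+O(e_k^2)$. We get

$$
x_{k+1}=\big(1-\nu_k(1+\beta_k)\big)x_k-\nu_k(g_k^Tw_k)b_k+O(\varepsilon_ke_k).
$$

Since $g_k^Tw_k=O(e_k^2)$ and $b_k^Ts_k=\nu_k\beta_k$, it remains to prove

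$$
|1-\nu_k(1+\beta_k)|\le C|\beta_k|. \tag{4.4}
$$

Fix a small $\bar\beta>0$. If $|\beta_k|\ge\bar\beta$, (4.4) follows from boundedness. If $|\beta_k|<\bar\beta$, then $d_k=O(e_k)$. As $d_k$ is parallel to $s_k$, Taylor's theorem and (2.1) give

$$
f(x_k+d_k)-f(x_k)=g_k^Td_k\left(1-\frac{1+2\beta_k}{2(1-\beta_k)}+O(\varepsilon_k)\right).
$$

For small $\bar\beta$ and large $k$ the bracket exceeds $c_0$. Then $\lambda_k=1$, and the left side of (4.4) equals $2|\beta_k|/(1-\beta_k)$. $\square$

The number $2n-3$ comes from the following geometric fact.

**Lemma 4.4.** *Let $p\le2$ or $p\ge2n-3$, and let $N=2(p+n)$. For $y_0,\dots,y_N\in\mathbb R^n$ put*

$$
\sigma_k=y_{k+1}-y_k,\qquad V_k=\operatorname{span}\{\sigma_{k-p},\dots,\sigma_{k-1}\}.
$$

*Suppose that for $p\le k<N$:*

(a) *if $\sigma_k\in V_k$ or $y_k\perp V_k$, then $y_{k+1}\perp V_k$;*

(b) *if $\dim V_k=p$, then $y_{k+1}=0$.*

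*Then one of the vectors $y_k$, $\sigma_k$ is zero.*

*Proof.* Suppose that none is zero. Call an index $k\in[p,N-1]$ *inner* if $\sigma_k\in V_k$, and *outer* otherwise. If $k<N-1$ is inner, then $V_{k+1}\subset V_k$. Two applications of (a) give

$$
y_{k+1}\perp V_{k+1},\qquad \sigma_{k+1}\perp V_{k+1}. \tag{4.5}
$$

In particular, no two consecutive indices are inner.

By (b), $\dim V_k<p$ throughout. This is impossible for $p=1$. For $p=2$ it makes $\sigma_0,\dots,\sigma_{N-2}$ parallel, so that $2$ and $3$ are both inner, which is also impossible.

Now let $p\ge\max\{3,2n-3\}$, so that $p\ge n$. Among any $n$ consecutive indices one is inner. Otherwise their steps and the preceding step would be $n+1$ independent vectors. Choose an inner $k\in[2p,2p+n-1]$ and an inner $l\in[k+1,k+n]$. Then $k+2\le l<N$.

The last of the $p-2$ indices $k-p+2,\dots,k-1$ is outer. Hence at least $\lceil(p-2)/2\rceil$ of them are outer. Their steps, together with $\sigma_{k-p+1}$, are independent and lie in $V_{k+1}$. Therefore

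$$
\dim V_{k+1}\ge\lceil p/2\rceil\ge n-1 .
$$

By (4.5), $y_{k+1}$ is then a multiple of $\sigma_{k+1}$. The steps $\sigma_{k+1},\dots,\sigma_{l-1}$ lie in $V_l$, and so does $\sigma_l$, because $l$ is inner. Thus

$$
y_{l+1}=y_{k+1}+\sigma_{k+1}+\dots+\sigma_l\in V_l .
$$

But (a) gives $y_{l+1}\perp V_l$. Hence $y_{l+1}=0$, a contradiction. $\square$

We shall use the Łojasiewicz inequality in the following form [1, Theorem 2.6.6]. Let $\Phi$ and $G$ be continuous semialgebraic functions on a Euclidean space, and suppose that $G$ vanishes wherever $\Phi$ does. Then $G^L=\Psi\Phi$ for some integer $L\ge1$ and some continuous function $\Psi$.

**Theorem 4.5.** *Let $p\le2$ or $p\ge2n-3$, and put $N=2(p+n)$. There is $\omega>0$, depending only on $n$ and $p$, such that under* (H) *every regular run converging to $x^*$ has the following properties.*

(a) *With exact Hessians,*

$$
\|x_{k+N}-x^*\|=O\big(\|x_k-x^*\|^{1+\omega}\big).
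$$

*In particular, the R-order is at least $(1+\omega)^{1/N}>1$.*

(b) *With the damped BFGS matrices of Remark* 3.2, *$\|x_{k+N}-x^*\|/\|x_k-x^*\|\to0$. In particular, the convergence is R-superlinear.*

*Proof.* Take as independent variables $y_0,\dots,y_N\in\mathbb R^n$, together with $h_j\in\mathbb R^n$ and $\xi'_j,\zeta'_j\in\mathbb R$ for $p\le j<N$. Define $\sigma_j$ and $V_j$ as in Lemma 4.4. Let $Y_j$ have the rows $(y_{j-t}-y_j)^T$, $1\le t\le p$, which span $V_j$. Put

$$
\Phi=\sum_{j=p}^{N-1}\Big(\big\|\,\|y_j\|y_{j+1}-\xi'_j(h_j^T\sigma_j)y_j-\zeta'_jh_j\big\|+\|Y_jh_j\|+m(Y_j)\|h_j\|\Big).
$$

Let $G$ be the least of all the numbers $\|y_j\|$ and $\|\sigma_j\|$. Both functions are continuous and semialgebraic.

Suppose that $\Phi=0$ and $G>0$. Then $h_j\perp V_j$, and $y_{j+1}$ is a linear combination of $h_j$ and $(h_j^T\sigma_j)y_j$. This gives condition (a) of Lemma 4.4. If $\dim V_j=p$, then $m(Y_j)>0$, so $h_j=0$ and $y_{j+1}=0$. This gives condition (b). The lemma now contradicts $G>0$. Consequently $G^L=\Psi\Phi$, where $L$ depends only on $n$ and $p$.

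For large $k$, evaluate this identity at

$$
y_j=x_{k+j}/e_k,\qquad h_j=e_{k+j}b_{k+j},\qquad \xi_j'=\xi_{k+j},\qquad \zeta_j'=\zeta_{k+j}\|y_j\|^2 .
$$

These points are bounded by Lemmas 4.1 and 4.3, so $\Psi$ is bounded on them. Let $\bar\varepsilon_k=\max_{p\le j<N}\varepsilon_{k+j}$. Lemma 4.3 and (4.1) give $\Phi\le C\bar\varepsilon_k$, and (4.2) gives $G\ge c\,e_{k+N}/e_k$. Hence

$$
e_{k+N}\le Ce_k\,\bar\varepsilon_k^{\,1/L}.
$$

By Lemma 4.2, $\bar\varepsilon_k\to0$, and $\bar\varepsilon_k=O(e_k)$ for exact Hessians. Take $\omega=1/L$. $\square$

## §5 Slow Convergence

In the construction below we use exact Hessians and assume $3\le p\le2n-4$. Fix $\varepsilon\in(0,1)$ and any sequence $1=\rho_1>\rho_2>\dots>0$. We first build a path and its conic models for $f_0(z)=\frac12\|z\|^2$. We then perturb the path and $f_0$ so that the rule (2.5) produces the required horizons.

Define $\varphi_j\in(0,\pi/2)$ by $\cos\varphi_j=\rho_{j+1}/\rho_j$. Start from an orthonormal basis $v_1,u_1,u_0,\dots,u_{3-n}$, and for $j\ge1$ put

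$$
u_{j+1}=\sin\varphi_j\,v_j+\cos\varphi_j\,u_{j-n+2},\qquad
v_{j+1}=\cos\varphi_j\,v_j-\sin\varphi_j\,u_{j-n+2}.
$$

Then $v_j,u_j,\dots,u_{j-n+2}$ is an orthonormal basis for every $j$. With small numbers $0<R<R_1$, to be fixed later, define for $j\ge1$

$$
y_{2j}=R\rho_jv_j,\qquad y_{2j+1}=\tfrac12(y_{2j}+y_{2j+2}),
$$

and put $y_0=y_2+u_1$, $y_1=y_2+R_1u_1$. The norms $\|y_k\|$ decrease strictly. The steps $\sigma_k=y_{k+1}-y_k$ come in pairs: $\sigma_{2j-2}$ and $\sigma_{2j-1}$ are negative multiples of $u_j$.

Fix $j\ge1$ and abbreviate

$$
u=u_{j+1},\qquad v=v_{j+1},\qquad \tau=\tau_j=\tfrac12R\rho_j\sin\varphi_j,\qquad \kappa=\kappa_j=2\cot\varphi_j.
$$

Then $y_{2j}=\tau(2u+\kappa v)$, $y_{2j+1}=\tau(u+\kappa v)$ and $\sigma_{2j}=\sigma_{2j+1}=-\tau u$. Define

$$
\hat b_{2j}=\frac{u+2\kappa v}{6\tau},\qquad
\hat b_{2j+1}=\frac{\kappa v}{\tau}=3\hat b_{2j}+\frac{\sigma_{2j}}{2\tau^2}. \tag{5.1}
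$$

For $k\ge2$, let $\hat c_k$ be the conic model of $f_0$ at $y_k$ with horizon $\hat b_k$. For $k=0,1$, put $\hat b_k=0$ and

$$
\hat c_k(z)=f_0(z)-y_{k+1}^T(z-y_k).
$$

Let $\hat W_k$ be the matrix of $\hat c_k$, and let $J_k=\{\max(0,k-p),\dots,k\}$.

**Lemma 5.1.** *For every $k$ the following hold.*

(a) *$\hat W_k\succeq\frac12I$, the minimizer of $\hat c_k$ is $y_{k+1}$, and*

$$
f_0(y_{k+1})-f_0(y_k)\le\tfrac12\nabla\hat c_k(y_k)^T\sigma_k<0 .
$$

*Moreover $\hat W_k\preceq(3+2\kappa_j^2)I$ for $k=2j,2j+1$, $j\ge1$.*

(b) *For $i\in J_k$ we have $\hat b_k^T(y_i-y_k)=0$ and $\hat c_k(y_i)=f_0(y_i)$.*

(c) *The linear map*

$$
(\mu,A)\mapsto\Big(\mu+\tfrac12(y_i-y_{k+1})^TA(y_i-y_{k+1})\Big)_{i\in J_k},\qquad A=A^T,
$$

*is surjective.*

*Proof.* For $k=0,1$ we have $\hat W_k=I$, and (a) and (b) follow directly from $y_2\perp u_1$.

(a) For $j\ge1$, the matrices $\hat W_{2j}$ and $\hat W_{2j+1}$ are the identity on $\{u,v\}^\perp$. In the basis $u,v$ they are

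$$
\begin{pmatrix}5/3&5\kappa/6\\ 5\kappa/6&1+2\kappa^2/3\end{pmatrix},\qquad
\begin{pmatrix}1&\kappa\\ \kappa&1+2\kappa^2\end{pmatrix}.
$$

The traces are positive and at most $3+2\kappa^2$. The ratios of determinant to trace are $\frac58$ and $\frac12$. This proves the eigenvalue bounds.

The numbers $1+\hat b_k^T\sigma_k$ are $\frac56$ and $1$, and in both cases $\hat W_k\sigma_k=-(1+\hat b_k^T\sigma_k)y_k$. By Lemma 2.1, $y_{k+1}$ is the minimizer. The decreases of $f_0$ are $\frac32\tau^2$ and $\frac12\tau^2$, while $-y_k^T\sigma_k$ equals $2\tau^2$ and $\tau^2$.

(b) Let $k=2j$ or $2j+1$. Since $p\le2n-4$, the directions of the steps $\sigma_i$, $i\in J_k$, are among $u_{j+1},u_j,\dots,u_{j-n+3}$. These vectors and $v_{j+1}$ are orthonormal. For $k=2j$, the steps with $i<k$ do not involve $u_{j+1}$. Thus (5.1) gives $\hat b_k\perp\sigma_i$ for $i\in J_k$, $i<k$. Finally, $\hat c_k=f_0$ on the hyperplane $\hat b_k^T(z-y_k)=0$.

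(c) Put $z_i=y_i-y_{k+1}=-(\sigma_i+\dots+\sigma_k)$. We must show that

$$
\sum_{i\in J_k}\theta_i=0,\qquad \sum_{i\in J_k}\theta_iz_iz_i^T=0
$$

forces all $\theta_i$ to vanish. Suppose not, and let $l$ be least such that $\theta_i\neq0$ for some $i\in K=\{2l-2,2l-1\}\cap J_k$.

The $z_i$ with later indices are orthogonal to $u_l$. For $i\in K$ we have $z_i=t_iu_l+z$, with distinct $t_i>0$ and a common vector $z\perp u_l$. Multiplication of the matrix equation by $u_l$ gives

$$
\sum_{i\in K}\theta_it_i^2=0,\qquad \Big(\sum_{i\in K}\theta_it_i\Big)z=0 .
$$

If $z\neq0$, then $\sum_K\theta_it_i=0$. If $z=0$, then $k\in K$, and so $\sum_K\theta_i=0$. Since $|K|\le2$, either equation together with $\sum_K\theta_it_i^2=0$ forces $\theta_i=0$ on $K$. This is a contradiction. $\square$

We now fix $R_1$, $R$ and smooth cut-off functions $\chi_k$. Let $\chi_0$ be supported in the ball of radius $\frac14$ about $u_1$ and equal to one in the concentric ball of radius $\frac18$. Put $\chi_1(z)=\chi_0(z/R_1)$. Choose first $R_1<\frac14$ and then $R<R_1/16$ so small that

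$$
\|\chi_k(\hat c_k-f_0)\|_{C^{k+2}}<2^{-k-1}\varepsilon,\qquad k=0,1. \tag{5.2}
$$

Here the $C^r$ norm is the largest supremum of the operator norms of the derivatives of order at most $r$. The choice is possible because $\hat c_k-f_0=-y_{k+1}^T(z-y_k)$, with $\|y_1\|\le2R_1$ and $\|y_2\|=R$.

For $k\ge2$, choose $\chi_k$ with compact support and equal to one near $y_k$. Since the norms $\|y_k\|$ decrease strictly, all the supports can be made disjoint from each other and from the origin.

**Lemma 5.2.** *There are numbers $\Delta_k>0$ with the following property. Let $\|x_k-y_k\|<\Delta_k$ and $\|b_k-\hat b_k\|<\Delta_k$ for all $k$. Suppose that $b_0=0$ and that $b_k$ lies in the row space of $S_k$ for $k\ge1$.*

*Then there is $f\in C^\infty(\mathbb R^n)$, with $\|\nabla^2f-I\|\le\varepsilon$ everywhere and minimizer $0$, for which $\{x_k\}$ is a run with horizons $b_k$. In this run*

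$$
\lambda_k=1,\qquad S_kb_k=q_k,\qquad \|W_k-\hat W_k\|<\tfrac16 .
$$

*Proof.* Fix $k$. We seek a function $c_k$ of the form (2.2), with base point $x_k$, horizon $b_k$ and $y=x_{k+1}$, such that

$$
c_k(x_i)=f_0(x_i),\qquad i\in J_k. \tag{5.3}
$$

These equations are linear in $(\mu,A)$. At the unperturbed data they are solved by $\hat c_k$, and their coefficient matrix has full row rank, by Lemma 5.1. The generalized inverse is continuous at such a matrix. Hence (5.3) has a solution that depends continuously on nearby data and reduces to $\hat c_k$.

Let $g_k$ and $B_k$ be the gradient and Hessian of $c_k$ at $x_k$. Let $P_k$ be the second-order Taylor polynomial of $c_k-f_0$ at $x_k$. Consider the conditions:

1. $\chi_k=1$ near $x_k$, and $\|\chi_kP_k\|_{C^{k+2}}<2^{-k-1}\varepsilon$;
2. $1+b_k^T(x_{k+1}-x_k)>0$ and $\|W_k-\hat W_k\|<\frac16$;
3. $f_0(x_{k+1})<f_0(x_k)+c_0g_k^T(x_{k+1}-x_k)$;
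4. for each $i\in J_k$, $i<k$, the quantities in (2.3), formed with $s=x_i-x_k$ and the values of $f_0$, satisfy $a_2>0$ and $a_2\gamma-a_1>0$.

They all hold at the unperturbed data. Condition 1 holds by (5.2) for $k\le1$, and because $P_k=0$ for $k\ge2$. Conditions 2 and 3 hold by Lemma 5.1(a). In condition 4 we have $\gamma=1$ and $a_2-a_1=a>0$ by Lemma 5.1(b), and $a_2>0$ because the norms decrease.

These are open conditions on $b_k$ and finitely many points, and each point occurs for only finitely many $k$. We can therefore choose the $\Delta_k$ so that they hold for all $k$ at once. Put

$$
f=f_0+\sum_{k\ge0}\chi_kP_k .
$$

By condition 1, the series converges in every $C^r$ norm, $\|\nabla^2f-I\|\le\varepsilon$, and $\nabla f(0)=0$. At $x_k$ the functions $f$ and $c_k$ have the same value, gradient and Hessian. In particular $f(x_k)=f_0(x_k)$.

By (5.3), each number $1+b_k^T(x_i-x_k)$ solves (2.3). By condition 4, it is the root selected in (2.4). Hence $q_k=S_kb_k$. Since $b_k$ lies in the row space, $S_k^+q_k=b_k$.

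Thus the model formed by the algorithm at $x_k$ is $c_k$. By condition 2 its unique minimizer is $x_{k+1}$, and by condition 3 the unit step is accepted. Induction on $k$ completes the proof. $\square$

**Theorem 5.3.** *Let $3\le p\le2n-4$ and $\varepsilon\in(0,1)$. Each behaviour below occurs, with exact Hessians, for some starting point and some $f\in C^\infty(\mathbb R^n)$ with minimizer $0$ and $\|\nabla^2f-I\|\le\varepsilon$ everywhere.*

(a) *For any prescribed $\vartheta\in(0,1)$, the run is regular and $\|x_k\|^{1/k}\to\vartheta$.*

(b) *The run converges to a point at which $\nabla f\neq0$.*

*In both cases $\lambda_k=1$ and $W_k\succeq\frac13I$ for all $k$. Each $S_k$ has full rank, and the interpolation equations hold exactly.*

*Proof.* We bend each pair of parallel steps slightly, so that the required horizon enters their span. Keep the even points $x_{2j}=y_{2j}$, and put

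$$
x_{2j-1}=y_{2j-1}+\delta_j\hat b_{2j},\qquad \delta_j>0,\quad j\ge1.
$$

Write $s_k=x_{k+1}-x_k$, and define

$$
b_0=b_1=0,\qquad b_{2j}=\hat b_{2j},\qquad b_{2j+1}=3\hat b_{2j}+\frac{s_{2j}}{2\tau_j^2}.
$$

The sum $s_{2j-2}+s_{2j-1}$ is a nonzero multiple of $u_j$, and $s_{2j-2}-\delta_j\hat b_{2j}$ is a multiple of $u_j$. Hence

$$
b_{2j}\in\operatorname{span}\{s_{2j-2},s_{2j-1}\},\qquad
b_{2j+1}\in\operatorname{span}\{s_{2j-2},s_{2j-1},s_{2j}\}. \tag{5.4}
$$

As $p\ge3$, each $b_k$ lies in the row space of $S_k$. By (5.1), sufficiently small $\delta_j$ meet the tolerances of Lemma 5.2. We may also require $\Delta_k\le\|y_k\|/(k+1)$.

Next move the points, one after another, by much smaller amounts into general position. Redefine the $b_k$ by keeping their coefficients in (5.4). The hypotheses of Lemma 5.2 still hold, and every $S_k$ now has full rank. The lemma supplies $f$ and a run with $\|x_k-y_k\|=o(\|y_k\|)$.

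For (a), take $\rho_j=\vartheta^{2j-2}$. Then $\kappa_j$ is constant, so the run is regular by Lemma 5.1(a). Also $\|y_k\|^{1/k}\to\vartheta$.

For (b), take $\rho_j^2=\frac12(1+4^{1-j})$. The lengths

$$
\|y_{2j+2}-y_{2j}\|=R(\rho_j^2-\rho_{j+1}^2)^{1/2}
$$

are summable. Hence $x_k$ tends to a point of norm $R/\sqrt2$. The only stationary point of $f$ is $0$. $\square$

For $p=n\ge4$, the run in (a) satisfies all the hypotheses of Theorem 4.4 in [13]. Part (b) shows that the upper bound on $W_k$ cannot be removed from Theorem 4.5 in [13], even for a strongly convex objective.

Our Theorems 4.5 and 5.3 together answer the question of the introduction.

**Theorem 5.4.** *Let exact Hessians be used. Say that superlinear convergence is guaranteed if, for every $f$ and $x^*$ satisfying* (H), *every regular run converging to $x^*$ converges R-superlinearly.*

(a) *For Algorithm* 3.1, *it is guaranteed if and only if $p\le2$ or $p\ge2n-3$. For $p=n$ this means $n\le3$.*

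(b) *Let the method of* [13], *with $p=n$ and backtracking, start at a feasible point of a problem whose only constraints are $l<n$ independent linear equations. Understand* (H) *for the restriction of $f$ to the feasible set. Then it is guaranteed if and only if $n\le2l+3$.*

*Proof.* Part (a) follows from Theorems 4.5(a) and 5.3(a).

In (b) all iterates are feasible, and on the feasible set the penalty function of [13] differs from $f$ by a constant. The rows of $S_k$ are tangent to this set, and hence so is $b_k$. In orthonormal coordinates on the set, the method is Algorithm 3.1 in dimension $n-l$ with $p=n$.

The condition in (a) becomes $n\le2$ or $n\ge2(n-l)-3$, that is, $n\le2l+3$. If it fails, extend the function of Theorem 5.3(a) by adding $\frac12\|z\|^2$ in the normal variables $z$. This adds an identity block to $W_k$, so the run remains regular. $\square$

**Remark 5.5.** With exact Hessians the remainder in (4.3) is $O(e_k^2)$, so a regular run with bounded horizons that converges under (H) does so quadratically. In the examples the horizons are unbounded and the functions are specially constructed; we make no claim that such runs are typical. We have not determined the best exponent $\omega$, nor whether linear convergence can occur with the update (3.3).
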